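# The Computational Price of a Small Margin in Online Omniprediction with Long Term Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far a polynomial time forecaster can improve the dynamic regret bounds of Bechavod, Lu and Roth for online omniprediction with long term constraints. In their model, each agent takes the best action that is feasible according to a shared forecast. Against benchmarks that have $K$ pieces and satisfy the constraints with margin $\lambda$, their analysis gives regret and constraint violation $\tilde O(\sqrt{TK}+K/\lambda^2)$. We show that the optimal polynomial time rate is $\min\{T,\sqrt{TK}+K/\lambda\}$, up to a factor $T^{o(1)}$, unless NP has circuits of quasipolynomial size. For small margins the obstacle is computational: an unrestricted forecaster achieves $\tilde O(T^{2/3}K^{1/3})$ with no margin at all. In particular, against a fixed action with zero margin, the rate $T^{2/3}$ is attainable but no rate $T^{1-\varepsilon}$ is attainable efficiently. The lower bound holds for an explicitly listed family of agents, each with three actions and one constraint.

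## 1 Introduction

In online omniprediction with long term constraints, a forecaster announces a prediction $p_t$ of an adversarial outcome $y_t\in\mathbb R^d$ in each of $T$ rounds. The prediction is used by a collection $\mathcal N$ of agents, each with a utility $u(a,y)$ and constraints $c_1(a,y),\dots,c_J(a,y)$. An agent who plays $a_1,\dots,a_T$ wants low regret to actions that were feasible in hindsight. She also wants low cumulative constraint violation,
$$\mathrm{CCV}=\max_j\sum_{t=1}^T c_j(a_t,y_t).$$

Bechavod, Lu and Roth (2025a) introduced this problem. In a second paper (2025b), which we call BLR, they showed that agents need no memory. Each agent can maximize $u(a,p_t)$ subject to $c_j(a,p_t)\le0$ for all $j$. The forecaster runs in polynomial time, and the guarantees depend only logarithmically on $d$ and $|\mathcal N|$.

The analysis of this rule needs a *margin*: benchmark actions must satisfy $c_j(a,y_t)\le-\lambda$. Summing their subsequence bounds over the $K$ pieces of a changing benchmark gives regret and violation
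$$\tilde O\big(\sqrt{TK}+K/\lambda^2\big).$$
To handle $\lambda=0$, they change the rule so that agents accept some predicted violation. We ask whether a better forecaster could remove the margin while leaving the rule alone, and if not, what the right dependence on $\lambda$ is. Appendix A discusses related work and the origins of our techniques.

### 1.1 Our Results

The table suppresses factors polynomial in the number of actions, $J$, and $\ln(d|\mathcal N|T)$. Rates are capped at $T$.

| | $K$ pieces, margin $\lambda$ | Fixed action, $\lambda=0$ |
|---|---|---|
| BLR, for this rule | $\sqrt{TK}+K/\lambda^2$ | no guarantee |
| Polynomial time upper bound (Theorem 2) | $\sqrt{TK}+K/\lambda$ | $T$ |
| Polynomial time lower bound (Corollary 1) | $(\sqrt{TK}+K/\lambda)^{1-o(1)}$ | $T^{1-o(1)}$ |
| Unrestricted upper bound (Theorem 2) | $T^{2/3}K^{1/3}$ | $T^{2/3}$ |

**A Nearly Linear Lower Bound.** Our main result, Theorem 1, concerns margins slightly below $K/T$. Any forecaster that keeps regret and violation below $T/\mathrm{polylog}\,T$ at such a margin can be converted into a circuit for SAT, with quasipolynomial overhead. The agents do not depend on the formula, so unlimited preprocessing of the agents does not help. The adversary is oblivious, and only expected external regret and expected violation are used.

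**The Optimal Dependence on the Margin.** The term $K/\lambda^2$ can be improved to $K/\lambda$ in polynomial time. It can be improved no further unless NP has quasipolynomial circuits. For a fixed benchmark action, the margin needed for efficient $\sqrt T$ guarantees is therefore $T^{-1/2}$, where the corollaries of BLR use $T^{-1/4}$.

**A Gap Between Efficient and Unrestricted Forecasters.** Unrestricted forecasters do polynomially better whenever $\lambda$ is polynomially smaller than $(K/T)^{2/3}$. For changing benchmarks this includes large margins. With $\lambda=T^{-1/4}$ and $K=T^{3/4}$, the rate $T^{11/12}$ is attainable, while efficient forecasters suffer $T^{1-o(1)}$.

**Forecasts That Contain Proofs.** The reduction uses two kinds of agents. The first kind has large violation if the forecasts stay close to mixtures of past outcomes. The second kind has large regret unless the forecasts can be decomposed into mixtures of nearly valid probabilistically checkable proofs. In round $t$, the adversary reveals a proof for the $t$-th formula on a list. To serve both kinds of agents, the forecaster must produce a proof that it has not yet seen. The decomposition, Lemma 3, is the main technical step.

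## 2 Model and Preliminaries

We use the model of BLR, with the outcome space rescaled to $\mathcal Y=[-1,1]^d$. An agent has a finite ordered action set $\mathcal A$, a utility $u:\mathcal A\times\mathcal Y\to[0,1]$, and constraints $c_j:\mathcal A\times\mathcal Y\to[-1,1]$ for $j\in[J]$. These functions are affine in the outcome, as their Remark 1 permits. Boundedness forces each linear part to have $\ell_1$ norm at most 1, so their Lipschitz assumptions hold with absolute constants.

In round $t$, the adversary chooses $y_t$ and the forecaster draws $p_t\in\mathcal Y$, independently given the past. The agents act, and then $y_t$ is revealed.

**Definition 1 (Constrained Best Response).** Action $a$ is *feasible at* $p$ if $c_j(a,p)\le0$ for all $j$. The constrained best response $\mathrm{CBR}(p)$ maximizes $u(a,p)$ over the actions feasible at $p$, with ties going to the later action. If there is no such action, it is a fixed default. Every agent plays $a_t=\mathrm{CBR}(p_t)$.

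For $S\subseteq[T]$, define
$$\mathcal A_S^\lambda=\{a: c_j(a,y_t)\le-\lambda\text{ for all }t\in S,\ j\in[J]\},\qquad \mathrm{CCV}(S)=\max_j\sum_{t\in S}c_j(a_t,y_t).$$

**Definition 2 (Regret).** The *swap regret on $S$* is
$$\max_{\phi:\mathcal A\to\mathcal A_S^\lambda}\sum_{t\in S}\big(u(\phi(a_t),y_t)-u(a_t,y_t)\big).$$
The *$K$-piece swap regret* is the largest sum of these quantities over a partition of $[T]$ into at most $K$ intervals $S$, each with $\mathcal A_S^\lambda\ne\emptyset$. The *$K$-piece external regret* restricts every $\phi$ to be constant. Thus it compares to action sequences that have margin $\lambda$ and change at most $K-1$ times.

As in BLR, guarantees are required only when the benchmark class is nonempty.

**Definition 3 (Error and Size).** Fix $\mathcal N,T,K,\lambda$. A forecaster has *error* $R$ if, for each agent and each fixed outcome sequence, the expected $K$-piece external regret and the expectation of $\mathrm{CCV}([T])$ are both at most $R$.

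It has *size* $Q$ if, on outcomes in $\{\pm1\}^d$, each $p_t$ is a rational vector computed by a Boolean circuit of size $Q$. The circuit's inputs are $y_1,\dots,y_{t-1}$ and a random string shared across rounds.

A *polynomial time* forecaster may use time polynomial in $T$ and in the length of the full list of agents. In particular, it may use time polynomial in $d$ and $|\mathcal N|$.

## 3 The Construction and Main Guarantees

The hard part of the interaction lasts $n\le T$ rounds. The reader may take $n=T$ at first.

**Theorem 1.** *Let $n$ be sufficiently large and let $h=\lceil\log_2n\rceil$. Suppose $1\le K\le n\le T$ and $0\le\lambda\le K/(nh^{21})$. There is an explicit family $\mathcal N_{n,\lambda}$ of $2^{O(h^{13})}$ agents in dimension $2^{O(h^{13})}$ with the following properties.*

1. *Each agent has three actions and one constraint. Two of her actions have margin $\lambda$ at every outcome.*
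2. *Suppose a forecaster of size $Q$ has error $R$ for this family, where $\max\{R,\lambda T\}\le n/h^{21}$. Then a circuit of size $\mathrm{poly}(Q)\,2^{O(h^{13})}$ finds a satisfying assignment for every satisfiable formula of description length $n$.*

When $n=T$, the condition on $\lambda T$ holds automatically. We assume the hypotheses of the theorem through Section 3.5, and set
$$D=32h^3,\qquad \Lambda=h^5,\qquad k=8h^{11},\qquad G=h^2,\qquad \gamma=1/G.$$

### 3.1 A Fixed Family of Agents

Consider variables $x_1,\dots,x_m\in\{\pm1\}$, where $m=n^{C}$ and the absolute constant $C$ is fixed in Lemma 4. The outcome space has one coordinate for each nonempty $A\subseteq[m]$ with $|A|\le(2h+4)k$. We write $p_i$ for the coordinate $p_{\{i\}}$ when no round index is present.

For $p\in\mathcal Y$ and a multilinear polynomial $f=\sum_A\hat f_A\prod_{i\in A}x_i$ of degree at most $(2h+4)k$, let
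$$p[f]=\hat f_\emptyset+\sum_{A\neq\emptyset}\hat f_A\,p_A .$$
Products of polynomials are reduced using $x_i^2=1$. A string $x$ is encoded by the outcome $y(x)$ with $y(x)_A=\prod_{i\in A}x_i$, so that $y(x)[f]=f(x)$.

A *cell* is a product of at most $2h+3$ factors $(1\pm\chi)/2$, where each $\chi$ is a monomial of degree at most $k$, possibly the constant 1. A cell takes values in $\{0,1\}$, and its coefficients have $\ell_1$ norm at most 1. There are $2^{O(h^{13})}$ cells.

Every agent has actions $\{1,2,3\}$, with $c(2,\cdot)=c(3,\cdot)=-\lambda$. There are two kinds of agents.

**Definition 4 (Sentinels).** For each cell $g$ and each $f\in\{g,-g\}$, the *sentinel* $f$ has
$$c(1,y)=y[f]/2-\lambda,\qquad u(1,\cdot)=1,\qquad u(2,\cdot)=u(3,\cdot)=0.$$
She plays action 1 unless $p[f]>2\lambda$. In that case we say that $p$ *alarms* her.

Pair the indices in $[D]$ as $\{1,2\},\{3,4\},\dots$, and let $i'$ denote the partner of $i$.

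**Definition 5 (Auditors).** For $i\in[D]$, $\sigma\in\{\pm1\}$, $j\in\{0,\dots,G-1\}$ and $l\in\{-G,\dots,G\}$, the *auditor* $(i,\sigma,j,l)$ has $c(1,y)=(\sigma y_i-l\gamma)/2$ and
$$u(1,y)=\frac12,\qquad u(2,y)=\frac12-\frac{\sigma(-1)^iy_{i'}-j\gamma}{6},\qquad u(3,y)=\frac12-\frac{\sigma y_i-(l-1)\gamma}{6}.$$
She plays action 1 exactly when
$$\sigma(-1)^ip_{i'}>j\gamma\quad\text{and}\quad(l-1)\gamma<\sigma p_i\le l\gamma. \tag{1}$$

The family $\mathcal N_{n,\lambda}$ consists of all sentinels and auditors. We use the forecaster's guarantee only through the following lemma.

**Lemma 1.** *Let the first $n$ outcomes be $y_t=y(x^t)$, for fixed strings $x^1,\dots,x^n$.*

*(a) If $N=|\{t\le n:f(x^t)>0\}|$ is less than $K/2$, then sentinel $f$ is alarmed in at most $R+N$ of these rounds in expectation.*

*(b) Every auditor satisfies $\mathbb E\sum_{t\le n}\mathbf 1[a_t=1]\,c(1,y_t)\le R+\lambda T$.*

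*Proof.* The first $n$ forecasts do not depend on later outcomes. We may therefore choose a different continuation for each agent.

(a) Since $N<n$, some $x^t$ has $f(x^t)\le0$. Repeat its outcome until round $T$. Consider the benchmark that plays action 2 in the $N$ exceptional rounds and action 1 otherwise. It has margin $\lambda$ and changes at most $2N\le K-1$ times. The regret to it equals the number of alarms minus $N$.

(b) The claim is trivial unless $c(1,y_t)>0$ for some $t\le n$. In that case repeat $y_t$ until round $T$. Then $\mathrm{CCV}([T])$ is at least the sum in (b) minus $\lambda T$. ∎

### 3.2 Low Violation Requires Extrapolation

Define a skew-symmetric form on the coordinates $1,\dots,D$ by
$$\omega(v,z)=\frac1D\sum_{i=1}^D(-1)^iv_{i'}z_i .$$
It is bounded by 1 in absolute value on the cube, and $\omega(v,v)=0$.

The next lemma shows that the auditors rule out forecasting by mixtures of past outcomes. On outcomes that begin with the strings $z^t$ below, such forecasts would have $\omega(p_t,y_t)\ge1/(2h)$ in every round after the first.

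**Lemma 2.** *(a) There are $z^1,\dots,z^n\in\{\pm1\}^D$ with $\omega(z^s,z^t)\ge1/(2h)$ whenever $s<t$.*

*(b) In the setting of Lemma 1, $\mathbb E\sum_{t\le n}\omega(p_t,y_t)\le4n/h^2$.*

*Proof.* (a) Write $t-1$ in binary as $t_1\cdots t_h$, most significant bit first. Independently for each $r\le D/2$, draw a uniform level $j\in[h]$ and an independent uniform sign $\xi(\cdot)$ for each binary string of length $j-1$. Set
$$z^t_{2r-1}=\xi(t_{<j}),\qquad z^t_{2r}=\xi(t_{<j})(2t_j-1).$$
Then $\omega(z^s,z^t)$ is an average of $16h^3$ independent copies of $\xi(s_{<j})\xi(t_{<j})(t_j-s_j)\in[-1,1]$.

Let $s<t$, and let $j^*$ be the first position where their expansions differ. This variable is 0 if $j<j^*$, is 1 if $j=j^*$, and has mean 0 if $j>j^*$. So its mean is $1/h$. By Hoeffding's inequality, the average is below $1/(2h)$ with probability at most $e^{-2h}<n^{-2}$. A union bound over pairs proves (a).

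(b) Fix $p,y\in\mathcal Y$ and $i\in[D]$, and put $v=(-1)^ip_{i'}$. The sum
$$\gamma\sum_{\sigma=\pm1}\sum_{j=0}^{G-1}\sigma\,\mathbf 1[\sigma v>j\gamma]$$
is within $\gamma$ of $v$ and has at most $G$ nonzero terms. For the unique $l$ with $(l-1)\gamma<\sigma p_i\le l\gamma$, we have $\sigma(y_i-p_i)\le(\sigma y_i-l\gamma)+\gamma$. By (1),
$$v\,(y_i-p_i)\le3\gamma+2\gamma\sum_{\sigma,j,l}\mathbf 1[\mathrm{CBR}(p)=1]\,c(1,y),$$
where each summand refers to the auditor $(i,\sigma,j,l)$. There are at most $6G^2$ summands.

The average of the left side over $i$ is $\omega(p,y-p)=\omega(p,y)$. Lemma 1(b) now gives
$$\mathbb E\sum_{t\le n}\omega(p_t,y_t)\le\frac{3n}G+12G(R+\lambda T)\le\frac{4n}{h^2}.\qquad∎$$

### 3.3 Rounding Forecasts That Raise Few Alarms

A forecast $p$ assigns a "mass" $p[g]$ to each cell. These masses may be negative and need not come from a distribution over strings. We show that if most small random cells receive almost no mass, and a few local checks pass, then such a distribution can be recovered.

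A *clause* is a triple $(i_1,i_2,i_3)\in[m]^3$ together with a pattern $\alpha^*\in\{\pm1\}^3$. Repeated indices are allowed. For $\alpha\in\{\pm1\}^3$, let $I_\alpha=\prod_{j=1}^3(1+\alpha_jx_{i_j})/2$. A string *falsifies* the clause if $I_{\alpha^*}(x)=1$. We have the identities
$$\sum_\alpha I_\alpha=1,\qquad\sum_\alpha\alpha_jI_\alpha=x_{i_j}. \tag{2}$$

Fix a distribution $\Psi$ over clauses. Let $\mathrm{unsat}(x)$ be the probability that $x$ falsifies a clause drawn from $\Psi$. Let $\nu$ be the law of the index in a uniformly random position of such a clause. Set
$$b=\lceil\log_2(h^{15}n/K)\rceil,\qquad\epsilon=2^{b+1}\lambda .$$
For large $n$,
$$1\le b\le2h,\qquad \epsilon\le4h^{-6}\le\frac1{64\Lambda},\qquad k\ge4b\Lambda^2,\qquad h^{-13}\le(3b\Lambda)^{-2}. \tag{3}$$

**Definition 6 (Random Inspection).** Independently for $\ell=1,\dots,b$, draw a uniform sign $\sigma_\ell$ and an independent monomial $\chi_\ell$. The monomial is a product of independent variables $x_i$ with $i\sim\nu$, and the number of factors is uniform on $\{0,\dots,k-1\}$. We call these draws the *path*, and write
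$$W_\ell=\prod_{r\le\ell}(1+\sigma_r\chi_r),\qquad W_0=1.$$
Independently draw a clause from $\Psi$. The *inspection* consists of the following sentinels:

- (S1) $-2^{-\ell}W_{\ell-1}(1\pm\chi_\ell)I_\alpha$, for all $\ell\in[b]$, both signs, and all $\alpha$;
- (S2) $2^{-\ell}W_\ell I_{\alpha^*}$, for all $\ell\in[b]$;
- (S3) $2^{-b}W_b$.

Let $\beta(p)$ be the probability that $p$ alarms at least one of them.

For a cell $g$, let $\mathrm{round}(p,g)\in\{\pm1\}^m$ be the string with coordinates $\mathrm{sign}\,p[gx_i]$, where $\mathrm{sign}\,0=1$.

**Lemma 3.** *Suppose $\beta(p)\le h^{-13}$. Then there are a random weight $\rho\ge0$ and a random string $\hat x$, always of the form $\mathrm{round}(p,g)$ for a cell $g$, such that*
$$|\mathbb E\rho-1|\le\frac2\Lambda,\qquad \sum_i\nu(i)\,\big|p_i-\mathbb E[\rho\hat x_i]\big|\le\frac6\Lambda,\qquad \mathbb E[\rho\,\mathrm{unsat}(\hat x)]\le\frac7\Lambda .$$

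*Proof.* We follow the path until its cell has $\Lambda$ times the average mass at its depth, and round there. Let $X_\ell=p[W_\ell]$, so that $X_0=1$. Let $\tau$ be the first $\ell$ with $X_\ell\ge\Lambda$, or $b$ if there is none. Put
$$X=X_\tau,\qquad H=\{X\ge\Lambda\},\qquad\rho=\mathbf 1_H\min\{X,3\Lambda\},\qquad\hat x=\mathrm{round}(p,2^{-\tau}W_\tau).$$
All of these depend only on the path.

Let $B$ be the event that the inspection raises an alarm. Let $i$ be the index in a uniformly random position of the inspected clause. Then $i\sim\nu$ independently of the path. Define $Y_\ell=p[W_\ell x_i]$ and $Y=Y_\tau$. The increments of $X_\ell$ and $Y_\ell$ are $\sigma_\ell\xi_\ell$ and $\sigma_\ell\zeta_\ell$, where
$$\xi_\ell=p[W_{\ell-1}\chi_\ell],\qquad\zeta_\ell=p[W_{\ell-1}\chi_\ell x_i].$$

*Step 1: bounds outside $B$.* By (S1), for either sign, all eight numbers $p[W_{\ell-1}(1\pm\chi_\ell)I_\alpha]$ are at least $-\epsilon$. The identities (2) then give, for either sign,
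$$|Y_{\ell-1}\pm\zeta_\ell|\le X_{\ell-1}\pm\xi_\ell+8\epsilon. \tag{4}$$
Both right sides are nonnegative, so $|\xi_\ell|\le X_{\ell-1}+8\epsilon$. Adding the two inequalities gives the same bound for $|\zeta_\ell|$. Hence, outside $B$, we have $|\xi_\ell|,|\zeta_\ell|\le2\Lambda$ for all $\ell\le\tau$, and $X\le3\Lambda$. By (4) we also have, outside $B$,
$$\Gamma:=X+8\epsilon-|Y|\ge0 .$$

*Step 2: the two processes have almost the same second moment.* Let $\mathrm{cl}$ denote clipping to $[-2\Lambda,2\Lambda]$, and define
$$\tilde X=1+\sum_{\ell\le\tau}\sigma_\ell\,\mathrm{cl}(\xi_\ell),\qquad\tilde Y=p_i+\sum_{\ell\le\tau}\sigma_\ell\,\mathrm{cl}(\zeta_\ell).$$
Both are at most $3b\Lambda$ in absolute value. Outside $B$ they equal $X$ and $Y$.

The sign $\sigma_\ell$ is independent of $i$, $\chi_\ell$ and the earlier steps, which together determine $\mathbf 1[\ell\le\tau]$, $\xi_\ell$ and $\zeta_\ell$. So both sums have martingale increments. Thus $\mathbb E\tilde X=1$, $\mathbb E[\tilde Y\mid i]=p_i$, and
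$$\mathbb E[\tilde X^2-\tilde Y^2]\le1+\sum_{\ell=1}^b\mathbb E\Big[\mathbf 1[\ell\le\tau]\big(\mathrm{cl}(\xi_\ell)^2-\mathrm{cl}(\zeta_\ell)^2\big)\Big].$$

To bound the $\ell$-th summand, condition on the first $\ell-1$ steps of the path. This fixes $W_{\ell-1}$ and $\mathbf 1[\ell\le\tau]$. The monomials $\chi_\ell$ and $\chi_\ell x_i$ are both products of independent $\nu$-variables. Their numbers of factors are uniform on $\{0,\dots,k-1\}$ and $\{1,\dots,k\}$ respectively, so their laws are within total variation distance $1/k$. The summand is therefore at most $4\Lambda^2/k$. By (3), $\mathbb E[\tilde X^2-\tilde Y^2]\le2$, and
$$\mathbb E\big[\mathbf 1_{B^c}(X^2-Y^2)\big]\le2+(3b\Lambda)^2\Pr[B]\le3 .$$

Outside $B$ we have
$$\Lambda\Gamma\mathbf 1_H\le\Gamma\,(X+8\epsilon+|Y|)=(X+8\epsilon)^2-Y^2\le X^2-Y^2+1,$$
where the last step uses $48\epsilon\Lambda+64\epsilon^2\le1$. Consequently
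$$\mathbb E[\mathbf 1_{B^c\cap H}\,\Gamma]\le4/\Lambda. \tag{5}$$
In words, a cell with unusually large mass almost determines a typical variable.

*Step 3: the first two conclusions.* There are three cases.

- On $B^c\cap H$, we have $\rho=X$ and $|Y-\rho\hat x_i|=\big||Y|-X\big|\le\Gamma+8\epsilon$.
- On $B^c\cap H^c$, we have $\tau=b$ and $\rho=0$. By (S3), $X\le\epsilon$. So $|X|\le8\epsilon$ and $|Y|\le9\epsilon$.
- On $B$, both $|\tilde X-\rho|$ and $|\tilde Y-\rho\hat x_i|$ are at most $6b\Lambda$, and $6b\Lambda\Pr[B]\le1/\Lambda$.

With (5) and $9\epsilon\le1/\Lambda$, these give $\mathbb E|\tilde X-\rho|\le2/\Lambda$ and $\mathbb E|\tilde Y-\rho\hat x_i|\le6/\Lambda$. The first two conclusions follow from $\mathbb E\tilde X=1$ and $\mathbb E[\tilde Y\mid i]=p_i$.

*Step 4: the third conclusion.* Suppose that $B^c\cap H$ occurs and that $\hat x$ falsifies the inspected clause. Let $P_\alpha=p[W_\tau I_\alpha]$. Then $P_\alpha\ge-\epsilon$ by (S1), and $P_{\alpha^*}\le\epsilon$ by (S2).

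Let $\Gamma_j$ be the value of $\Gamma$ when $i=i_j$. Since $\hat x_{i_j}=\alpha_j^*$, the identities (2) give
$$\Gamma_j=2\sum_{\alpha:\,\alpha_j\ne\alpha_j^*}(P_\alpha+\epsilon).$$
Every $\alpha\ne\alpha^*$ appears in at least one of these three sums, so
$$\tfrac12(\Gamma_1+\Gamma_2+\Gamma_3)\ge X-P_{\alpha^*}+7\epsilon\ge X=\rho .$$
The clause is independent of the path, and the position of $i$ is uniform. Hence (5) yields
$$\mathbb E[\rho\,\mathrm{unsat}(\hat x)]\le\frac32\cdot\frac4\Lambda+3\Lambda\Pr[B]\le\frac7\Lambda.\qquad∎$$

### 3.4 Encoding Formulas as Outcomes

We use two published tools.

**Fact 1 (PCPs of Proximity; Ben-Sasson et al., 2006; see Chen and Williams, 2019, for this form).** *For every $\varepsilon_0>0$ there is a constant $c_0>0$ such that the following holds. A circuit $\mathcal C$ can be converted in polynomial time into a 3CNF formula $\Phi(v,\pi)$, where $v$ is the input of $\mathcal C$, with two properties.*

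1. *Given an accepted input $v$, one can compute in polynomial time a string $\pi$ such that $(v,\pi)$ satisfies every clause.*
2. *If $(v,\pi)$ falsifies less than a $2c_0$ fraction of the clauses, then $v$ is within relative Hamming distance $\varepsilon_0$ of an accepted input.*

**Fact 2 (Codes; Spielman, 1996).** *For some $\varepsilon_0\in(0,1/2)$, there are binary codes of linear length with polynomial time encoding and polynomial time decoding from a $2\varepsilon_0$ fraction of errors.*

Fix these constants, and fix $z^1,\dots,z^n$ from Lemma 2.

**Lemma 4.** *Given formulas $\varphi_1,\dots,\varphi_n$ of length $n$, there is a clause distribution $\Psi$ on $m=n^C$ variables with the following properties.*

*(a) A polynomial size circuit takes the formulas, an index $t$, and a satisfying assignment of $\varphi_t$, and returns a string $x^t$ that begins with $z^t$ and has $\mathrm{unsat}(x^t)=0$.*

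*(b) A polynomial time decoder maps every $x$ with $\mathrm{unsat}(x)<c_0/D$ to a pair $(s,w)$ such that $w$ satisfies $\varphi_s$ and $x$ begins with $z^s$.*

*(c) $\nu(i)\ge1/(2D)$ for every $i\in[D]$.*

*Proof.* Encode pairs $(s,w)\in[n]\times\{0,1\}^n$ by the code of Fact 2, and let $M$ be its length. For $i\in[D]$, let the circuit $\mathcal C_i$ take two blocks of $M$ bits. It accepts if the first block encodes a pair $(s,w)$ with $w$ satisfying $\varphi_s$, and every bit of the second block equals $z^s_i$.

Apply Fact 1 to each $\mathcal C_i$ to obtain $\Phi_i$. The string $x$ consists of $x_1,\dots,x_D$, one first block shared by all the $\Phi_i$, the $D$ proof strings, and padding. In $\Phi_i$, substitute $x_i$ for every bit of the second block. The total length is a fixed polynomial in $n$, which determines $C$.

To sample from $\Psi$, choose $i\in[D]$ uniformly. With probability $1/2$, output a uniform clause of $\Phi_i$. Otherwise output the tautology $x_i\vee\neg x_i\vee x_i$. Parts (a) and (c) follow.

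If $\mathrm{unsat}(x)<c_0/D$, then $x$ falsifies less than a $2c_0$ fraction of each $\Phi_i$. So for each $i$, the two blocks are within distance $2\varepsilon_0M<M$ of an input accepted by $\mathcal C_i$. The first block decodes to the pair $(s,w)$ of that input, which is therefore the same for all $i$. The second block must agree with that input somewhere, so $x_i=z_i^s$. ∎

### 3.5 The Lower Bound

*Proof of Theorem 1.* Part 1 and the size bounds hold by construction. For part 2, fix satisfiable formulas $\varphi_1,\dots,\varphi_n$ and a satisfying assignment for each. Take $\Psi$ and $x^t$ from Lemma 4, and play $y_t=y(x^t)$.

Call round $t$ *quiet* if $\beta(p_t)\le h^{-13}$. Call it *revealing* if, for some cell $g$, the string $\mathrm{round}(p_t,g)$ decodes to a pair $(s,w)$ with $s\ge t$ and $w$ satisfying $\varphi_s$.

*Most rounds are quiet.* Draw one inspection independently of the forecaster. Each of its at most $17b$ sentinels of types (S1) and (S2) has $f(x^t)\le0$ for all $t$. By Lemma 1(a), each is alarmed at most $R$ times in expectation.

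For the sentinel (S3), let $N$ count the strings $x^t$ at which its cell equals 1. The signs $\sigma_\ell$ are uniform, so $\mathbb EN=n2^{-b}\le K/h^{15}$. Hence $\Pr[N\ge K/2]\le2/h^{15}$. Applying Lemma 1(a) when $N<K/2$ gives
$$\mathbb E\sum_{t\le n}\beta(p_t)\le(17b+1)R+\mathbb EN+n\Pr[N\ge K/2]\le\frac{4n}{h^{15}}.$$
So the expected number of rounds that are not quiet is at most $4n/h^2$.

*Quiet rounds that reveal nothing lag behind the outcome.* Suppose round $t$ is quiet and not revealing. Apply Lemma 3 to $p=p_t$.

If $\mathrm{unsat}(\hat x)<c_0/D$, then $\hat x$ begins with $z^s$ for some $s<t$, by Lemma 4(b). In that case $\omega(\hat x,z^t)\ge1/(2h)$. Otherwise we still have $\omega(\hat x,z^t)\ge-1$. In both cases,
$$\omega(\hat x,z^t)\ge\frac1{2h}-\frac{2D}{c_0}\,\mathrm{unsat}(\hat x).$$
Lemmas 3 and 4(c) also give $\frac1D\sum_{i\le D}|p_i-\mathbb E[\rho\hat x_i]|\le12/\Lambda$. Therefore
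$$\omega(p_t,y_t)\ge\mathbb E[\rho\,\omega(\hat x,z^t)]-\frac{12}\Lambda\ge\frac{1-2/\Lambda}{2h}-\frac{14D}{c_0\Lambda}-\frac{12}\Lambda\ge\frac1{4h},$$
because $D/\Lambda=32/h^2$ and $n$ is large.

*Some round is revealing with noticeable probability.* Let $q$ be the probability that some round is revealing. Since $\omega\ge-1$ always, the two preceding steps and Lemma 2(b) give
$$\frac{4n}{h^2}\ge\mathbb E\sum_{t\le n}\omega(p_t,y_t)\ge\frac n{4h}-\frac{8n}{h^2}-2nq .$$
Thus $q\ge1/(10h)$ for large $n$.

*From revealing rounds to a circuit.* Let $\mathcal F$ be any nonempty set of satisfiable formulas of length $n$, and fix a satisfying assignment for each. Draw $\varphi_1,\dots,\varphi_n$ independently and uniformly from $\mathcal F$. For some fixed index $s$, with probability at least $1/(10hn)$, a satisfying assignment of $\varphi_s$ is decoded from one of $p_1,\dots,p_s$.

These forecasts are computed from the formulas, the forecaster's random string, and the assignments for $\varphi_1,\dots,\varphi_{s-1}$. The assignment for $\varphi_s$ is not used. By averaging, we can fix the random string, the formulas other than $\varphi_s$, and their assignments, without lowering the success probability.

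We obtain a circuit with input $\varphi_s$. It computes $y_1,\dots,y_{s-1}$ and $p_1,\dots,p_s$, decodes $\mathrm{round}(p_t,g)$ for every $t\le s$ and every cell $g$, and checks each result. It has size $\mathrm{poly}(Q)\,2^{O(h^{13})}$, and it solves at least a $1/(10hn)$ fraction of $\mathcal F$.

Start with all satisfiable formulas of length $n$, and repeatedly apply this construction to those still unsolved. After $10hn^2$ repetitions, at most $2^ne^{-n}<1$ remain. Running all these circuits proves the theorem. ∎

### 3.6 The Optimal Rate

The following upper bounds are proved in Appendix B. Let $\mathcal S$ be a collection of subsequences whose membership in round $t$ is known before $p_t$ is chosen. Let $L=\ln(2J|\mathcal A||\mathcal N||\mathcal S|T/\delta)$.

**Theorem 2.** *Each of the following holds against an adaptive adversary with probability at least $1-\delta$, simultaneously for all agents and all $S\in\mathcal S$.*

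*(a) A polynomial time forecaster guarantees, for every $\lambda\in(0,1]$ with $\mathcal A_S^\lambda\neq\emptyset$, swap regret and violation on $S$ at most*
$$O\big(\sqrt{|\mathcal A||S|L}+|\mathcal A|L/\lambda\big).$$

*(b) For each integer $r\ge1$, an unrestricted forecaster guarantees, whenever $\mathcal A_S^0\ne\emptyset$, zero-margin swap regret and violation on $S$ at most*
$$O\big(\sqrt{|\mathcal A||S|L}+|\mathcal A||S|/\sqrt r+|\mathcal A|rL\big).$$

Take $\mathcal S$ to be all intervals and sum over $K$ pieces. Part (a) gives $\tilde O(\sqrt{TK}+K/\lambda)$. Part (b) with $r=\lceil(T/K)^{2/3}\rceil$ gives $\tilde O(T^{2/3}K^{1/3})$. With $\delta=1/T$, both bounds also hold in expectation.

**Corollary 1.** *Fix $\kappa\in[0,1)$ and $\mu\in(0,\infty]$. Let $K=\lceil T^\kappa\rceil$ and $\lambda=1/\lceil T^\mu\rceil$, with $\lambda=0$ when $\mu=\infty$. Say that a forecasting algorithm achieves exponent $e$ if its error on every family of agents is at most $T^e\,\mathrm{poly}(|\mathcal A|,J,\ln(d|\mathcal N|T))$.*

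*Unless NP has circuits of size $2^{\mathrm{polylog}\,n}$, the smallest exponent achievable in polynomial time is*
$$\min\Big\{1,\ \max\Big\{\frac{1+\kappa}2,\ \kappa+\mu\Big\}\Big\}.$$
*Without a time bound, the exponent $(2+\kappa)/3$ is achievable for every $\mu$.*

*Proof.* The upper bounds follow from Theorem 2 and the trivial bound $T$.

For the first lower bound, take independent uniform outcomes in $\{\pm1\}$ and an agent with two actions, utilities $(1\pm y)/2$, and constraint identically $-1$. Choosing the better action on each of $K$ nearly equal blocks gives expected regret $\Omega(\sqrt{TK})$. So every achievable exponent is at least $(1+\kappa)/2$.

Now suppose a polynomial time algorithm achieves $e$, where $(1+\kappa)/2\le e<\min\{1,\kappa+\mu\}$. Then $\mu>(1-\kappa)/2$, so $\lambda T\le T^e$. Choose $e'$ with $e<e'<\min\{1,\kappa+\mu\}$. For each large $n$, run the algorithm on $\mathcal N_{n,\lambda}$ with $T=\lceil n^{1/e'}\rceil$. The hypotheses of Theorem 1 hold:

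- $K\le n\le T$, because $\kappa<e'<1$.
- $\lambda\le K/(nh^{21})$, because $e'<\kappa+\mu$.
- $\max\{R,\lambda T\}\le T^eh^{O(1)}\le n/h^{21}$, because $e<e'$.

The forecaster has size $2^{O(h^{13})}$. So SAT has circuits of size $2^{O(\log^{13}n)}$. ∎

**Remark 1 (Scope).** The dimension and the number of agents in Theorem 1 are quasipolynomial in $n$. The lower bound therefore applies to guarantees that, like those of BLR, are polylogarithmic in both. It does not exclude efficient guarantees that grow polynomially with $d$ or $|\mathcal N|$.

**Remark 2 (Feasibility Tolerance).** The lower bound concerns the rule of Definition 1. The relaxed rule in BLR's appendix accepts an action when $c_j(a,p_t)\le\eta$ for all $j$. This is the exact rule for the constraints $(c_j-\eta)/2$, under which a zero-margin benchmark has margin $\eta/2$. Theorem 2(a) then gives $K$-piece swap regret $\tilde O(\sqrt{TK}+K/\eta)$, and the same bound plus $\eta T$ for violation. When $K$ is known, choosing $\eta=\sqrt{K/T}$ improves their $\tilde O(T^{2/3}K)$ to $\tilde O(\sqrt{TK})$. Corollary 1 shows that some change to the rule was unavoidable for an efficient zero-margin guarantee.

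## References

- B. Barak, P. Raghavendra, D. Steurer (2011). Rounding semidefinite programming hierarchies via global correlation. *FOCS*.
- Y. Bechavod, J. Lu, A. Roth (2025a). Online omniprediction with long-term constraints. arXiv:2509.11357.
- Y. Bechavod, J. Lu, A. Roth (2025b). Dynamic regret bounds for online omniprediction with long term constraints. arXiv:2510.07266.
- E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan (2006). Robust PCPs of proximity, shorter PCPs, and applications to coding. *SIAM J. Comput.* 36(4).
- L. Chen, R. R. Williams (2019). Stronger connections between circuit analysis and circuit lower bounds, via PCPs of proximity. *CCC*.
- N. Collina, J. Lu, G. Noarov, A. Roth (2026). Optimal lower bounds for online multicalibration. arXiv:2601.05245.
- P. Gopalan, L. Hu, G. Rothblum (2024). On computationally efficient multi-class calibration. *COLT*.
- J. Krajíček, P. Pudlák, J. Sgall (1990). Interactive computations of optimal solutions. *MFCS*.
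- G. Noarov, R. Ramalingam, A. Roth, S. Xie (2023). High-dimensional prediction for sequential decision making. arXiv:2310.17651.
- B. Peng (2025). High dimensional online calibration in polynomial time. arXiv:2504.09096.
- G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*.
- D. Spielman (1996). Linear-time encodable and decodable error-correcting codes. *IEEE Trans. Inf. Theory* 42(6).
- J. Tang (2026). Sharp bounds for high-dimensional online calibration. arXiv:2612.46695.
- J. Ullman, S. Vadhan (2011). PCPs and the hardness of generating private synthetic data. *TCC*.
- L. Valiant, V. Vazirani (1986). NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.* 47.
- V. Vovk, A. Takemura, G. Shafer (2005). Defensive forecasting. *AISTATS*.
- B. H. Zhang et al. (2025). Expected variational inequalities. *ICML*.
- M. Zinkevich (2003). Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

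## A Additional Related Work

The closest results are those of BLR, summarized in Section 1. In the earlier model of Bechavod, Lu and Roth (2025a), agents remember which actions have violated a constraint and eliminate them. Such agents obtain $\tilde O(\sqrt T)$ static regret at zero margin from an efficient forecaster. Corollary 1 thus separates that rule from the stateless rule by $\sqrt T$ versus $T^{1-o(1)}$.

Collina et al. (2026), Peng (2025) and Tang (2026) prove information-theoretic lower bounds for online multicalibration and high-dimensional calibration. The latter two use randomly labeled trees, and Tang uses tests that distinguish all later outcomes from earlier ones. Lemma 2(a) is a skew-symmetric version of this device, which is also the familiar prefix-hashing protocol for the greater-than function.

Gopalan, Hu and Rothblum (2024) give computational barriers for decision calibration, where the difficulty is searching an implicitly described class of tests. Here the agents are listed, and decision calibration with respect to them is achievable in polynomial time (Noarov et al., 2023). We know of no earlier computational lower bound for omniprediction with long term constraints.

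The nearest precedent for our reduction is due to Ullman and Vadhan (2011). They use PCPs to show that accurate private synthetic data must contain a forged signature. Synthetic data is by definition a list of records, which can be decoded directly. A forecast is only a vector of purported moments, and Lemma 3 supplies the missing list. That lemma draws on isolation by random parities (Valiant and Vazirani, 1986) and on rounding pseudo-distributions by conditioning (Barak, Raghavendra and Steurer, 2011). The last step of Theorem 1, which hardwires earlier witnesses and removes solved formulas, follows the student–teacher arguments of Krajíček, Pudlák and Sgall (1990).

Appendix B uses defensive forecasting (Vovk, Takemura and Shafer, 2005) and the regret decomposition of BLR. Solving the one-round game by a no-regret iteration is also known (Noarov et al., 2023; see Zhang et al., 2025). The unrestricted forecaster uses Maurey's sampling argument (Pisier, 1981).

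## B Analysis of the Upper Bounds

### B.1 Forecasting Against Tests

A *test* is a sequence of functions $\psi_t:\mathcal Y^2\to[-1,1]$, with $\psi_t$ known at the start of round $t$. Its *wealth* is
$$V_t^\psi=\prod_{s\le t}\big(1+\psi_s(p_s,y_s)\big).$$
Given a finite set $\mathcal H$ of tests, let $q_t$ be the probability vector proportional to the wealths $V_{t-1}^\psi$. Round its entries down to multiples of $1/(T|\mathcal H|)$, and call the result $\bar q_t$. Both forecasters draw $p_t$ from a distribution $\pi_t$ such that
$$\mathbb E_{p\sim\pi_t}\sum_\psi\bar q_t^\psi\,\psi_t(p,y)\le1/T\qquad\text{for all }y\in\mathcal Y. \tag{6}$$
The rounding changes the sum by at most $1/T$. So the expected total wealth grows by a factor of at most $1+2/T$ per round. By Markov's inequality, with probability at least $1-\delta$,
$$\ln V_T^\psi\le L_0:=2+\ln(|\mathcal H|/\delta)\qquad\text{for all }\psi. \tag{7}$$
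For our tests, $L_0=O(L)$.

Both forecasters include *bias tests* with a slack parameter $\theta\in[0,1]$:
$$\psi_t(p,y)=\eta\,\mathbf 1[t\in S]\Big(\mathbf 1[\mathrm{CBR}(p)=a]\big(f(y)-f(p)\big)-\theta\Big).$$
There is one for each agent, each $S\in\mathcal S$, each action $a$, each rate $\eta\in\{2^{-3},2^{-4},\dots,2^{-3-\lceil\log_2T\rceil}\}$, and each function $f$ of the form $u(a',\cdot)-u(a,\cdot)$ or $c_j(a,\cdot)$. These tests satisfy $|\psi_t|\le3/8$, so the total wealth stays positive.

Let $n_a$ count the rounds of $S$ in which $a$ is played. Using (7) and $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\sum_{t\in S:\,a_t=a}\big(f(y_t)-f(p_t)\big)\le L_0/\eta+8\eta n_a+2\theta|S|.$$
If $n_a\ge L_0$, choose $\eta$ within a factor of two of $\frac18\sqrt{L_0/n_a}$. Otherwise use the trivial bound $2n_a$. In both cases the left side is $O(\sqrt{Ln_a})+2\theta|S|$.

Now suppose that each action in $\mathcal A_S^\lambda\neq\emptyset$ is infeasible at $p_t$ in at most $M$ rounds of $S$. For $\phi:\mathcal A\to\mathcal A_S^\lambda$, the predicted gain $u(\phi(a_t),p_t)-u(a_t,p_t)$ is positive only when $\phi(a_t)$ is infeasible at $p_t$. This happens at most $|\mathcal A|M$ times. The predicted violation $c_j(a_t,p_t)$ is positive only when every action is infeasible at $p_t$. This happens at most $M$ times. Summing the bias bounds over $a$, both swap regret and violation on $S$ are
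$$O\big(\sqrt{|\mathcal A||S|L}+|\mathcal A|\theta|S|+|\mathcal A|M\big). \tag{8}$$

### B.2 The Polynomial Time Forecaster

*Proof of Theorem 2(a).* Take $\theta=0$. For each agent, subsequence $S$ and action $a$, add the test
$$\psi_t(p,y)=\tfrac12\,\mathbf 1[t\in S,\ a\text{ infeasible at }p]\,\big(c_j(a,p)-c_j(a,y)\big),$$
where $j$ is the first constraint that $a$ violates at $p$.

If $a\in\mathcal A_S^\lambda$, each round of $S$ in which $a$ is infeasible at $p_t$ multiplies this wealth by at least $1+\lambda/2$. Other rounds leave it unchanged. By (7), we may take $M=3L_0/\lambda$, and (8) gives the stated bound.

It remains to achieve (6). The weighted sum of tests has the form $\langle F(p),y-p\rangle$, where $\|F(p)\|_2\le\|F(p)\|_1\le1$. Starting from $p^1=0$, compute $I=dT^2$ iterates
$$p^{i+1}=\mathrm{Proj}_{\mathcal Y}\big(p^i+F(p^i)/T\big).$$
The telescoping bound for projected gradient steps (Zinkevich, 2003) gives, for every $y\in\mathcal Y$,
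$$\sum_{i\le I}\langle F(p^i),y-p^i\rangle\le\frac{T\|y\|_2^2}2+\frac I{2T}\le dT .$$
So the uniform distribution on the iterates satisfies (6). Projection is coordinatewise clipping, and the rounding of $q_t$ keeps all bit lengths polynomial. ∎

### B.3 The Unrestricted Forecaster

*Proof of Theorem 2(b).* Take $\theta=1/\sqrt r$. For each agent, subsequence $S$ and action $a$, add a test that is zero for $t\notin S$ and otherwise equals
$$\psi_t(p,y)=\begin{cases}-1&\text{if }a\text{ is infeasible at }y,\\ 1/r&\text{if }a\text{ is feasible at }y\text{ but not at }p,\\ 0&\text{otherwise.}\end{cases}$$
For $a\in\mathcal A_S^0$, the first case never occurs. By (7), we may take $M=2rL_0$, and (8) gives the stated bound.

To achieve (6), first suppose $y$ has a known, finitely supported distribution. Let $p$ be the average of $r$ independent samples from it, drawn independently of $y$.

Each $f$ in a bias test is affine and bounded by 1. So $\mathbb E|f(p)-\mathbb Ef(y)|\le1/\sqrt r$, and each bias test has nonpositive expectation.

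The set of points at which an action $a$ is feasible is convex. Hence
$$\Pr[a\text{ infeasible at }p]\le r\Pr[a\text{ infeasible at }y],$$
and each added test also has nonpositive expectation.

Finally, the weighted sum of tests is an inner product of a bounded finite-dimensional function of $p$ with a bounded finite-dimensional function of $y$. Apply the minimax theorem to the closed convex hulls of the ranges of these two functions. By the preceding paragraphs and continuity, the value of this game is at most zero. Approximating the minimizer by a finite convex combination gives a finitely supported $\pi_t$ satisfying (6). ∎
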